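\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax Sample Complexity of Sim-to-Real Learning\\ without Real-World Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of the Sim-to-Real problem of Zhong, Deshmukh and Scott (2019), where an agent trains on random simulators of a rich observation Markov decision process and then enters a real world that reveals no rewards. For horizon $H$, a class of $F$ predictors and $\alpha$-H\"older observation densities on $\R^d$, our algorithm uses $N=\tilde O(W(H/\epsilon)^{2+d/\alpha})$ real-world episodes, where $W$ is the number of paths needed to cover the hidden states. It needs $O(\log(F/\delta)/\epsilon)$ simulators and, for small $\epsilon$, $O(N\log(F/\delta))$ simulator episodes. For every transition function and all small $\epsilon$, we prove that all three bounds are optimal up to constant factors.
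\end{abstract}

\section{Introduction}

A robot can fail cheaply in simulation, and a simulator can report rewards that would be hard to measure on hardware. This motivates training on many randomized simulators and asking as little as possible of the real world. In the most demanding version of this plan the real world gives no rewards, and the agent must work out from its observations which environment it has entered.

\citet{zds} gave a PAC formulation of this problem for rich observation Markov decision processes (ROMDPs) with deterministic hidden dynamics. Their main theorem bounds three resources: real-world episodes, simulators, and simulator episodes. To our knowledge these bounds have not been improved, and no lower bound is known for the model.

We give one algorithm that is minimax optimal in all three resources at once when the accuracy $\epsilon$ is small. Write $H$ for the horizon, $S$ for the number of states per layer, $A$ for the number of actions and $F$ for the number of predictors, and suppress logarithms other than $\log F$.
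\begin{itemize}
\item The number of simulators drops from $H^4A\log F/\epsilon^2$ to $\log F/\epsilon$.
\item The number of simulator episodes drops from $\epsilon^{-5}\log^2F+\epsilon^{-4-d/\alpha}\log F$ to $\epsilon^{-2-d/\alpha}\log F$, as a function of $\epsilon$ and $F$.
\item The number of real-world episodes is $W(H/\epsilon)^{2+d/\alpha}$, where $S\le W\le HS$. The earlier algorithm uses $HSA(H^2\sqrt A/\epsilon)^{2+d/\alpha}$. Its factor $HSA$ appears in the appendix of \citet{zds} but is missing from their main theorem. Our lower bound shows that the statement without it is false.
\end{itemize}
We also remove their reactiveness assumption and their restriction on $\epsilon$. Our lower bounds hold with all of their assumptions in force.

\section{Related Work}

The closest work is \citet{zds}. We take from it the model, the recovery of hidden states by comparing densities, and deployment by plugging density estimates into a predictor. Later Sim-to-Real theory concerns other models. \citet{chen} bound the transfer gap of domain randomization with observed states, and \citet{hu} treat partially observed linear-quadratic systems. \citet{wagenmaker} transfer exploration policies and then learn with real-world feedback. \citet{liu} obtain a target sample complexity independent of the number of states when the latent dynamics and latent rewards are approximately known. In none of these is the optimal value an unknown functional of the observation densities.

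ROMDPs with deterministic hidden dynamics were studied by \citet{kal} and \citet{dann}, and more general decision processes by \citet{jiang} and \citet{sun}. These papers learn a single environment with feedback. We measure a predictor by its average Bellman error, and use the telescoping argument of \citet{jiang} and \citet{xie}. We compare two predictors where they disagree most, as in Scheff\'e tournaments \citep{dl} and the witness tests of \citet{sun}. Evaluating many policies on one data set goes back to \citet{kmn}.

Identifying a task from its input distribution comes from domain generalization \citep{blanchard}. For classification across domains, \citet{dhs} characterize the number of training domains, and \citet{dgh} reduce the total number of labels. Our division of effort between many coarse and a few fine simulators is an instance of Levin's work investment strategy \citep{levin}, and is related to multilevel Monte Carlo \citep{giles}.

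Our lower bounds use the standard bump perturbations of nonparametric statistics \citep{tsybakov} and the rare-points argument of \citet{ehkv}. The sharp logarithm comes from the fact that computing the parity of $M$ noisy bits takes order $M\log M$ queries \citep{feige,ep}; see \citet{gu} for recent developments. We prove the version we need.

\section{Problem Formulation}

Throughout, $C$ and $c$ denote positive constants that depend only on the dimension $d$ and the smoothness parameters $\alpha,C_\alpha$ below. They may change from line to line. Ties are broken by a fixed order, and model primitives are measurable.

\subsection{Formal Setting}

There are $A$ actions, and hidden states $\cS=\cS_1\cup\dots\cup\cS_H$ in disjoint layers, with $\cS_1=\{s_1\}$ and $S=\max_h|\cS_h|$. The observation space $\cX=\cX_1\cup\dots\cup\cX_H$ is a bounded subset of $\R^d$, also in disjoint layers. At $s\in\cS_h$, environment $\theta\in\Theta$ emits a fresh observation $x\in\cX_h$ with density $D_{\theta,s}$. Action $a$ yields a reward in $[0,1]$ with mean $r_\theta(s,x,a)$ and leads to the state $T(s,a)$. The deterministic map $T$ is shared by all environments, and every state is reachable. The agent does not know $T$, $D$ or $r$. We write $D_\theta=(D_{\theta,s})_{s\in\cS}$. All value functions vanish after layer $H$. The optimal values are
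\[
Q^*_{\theta,s}(x,a)=r_\theta(s,x,a)+V^*_\theta(T(s,a)),\qquad
V^*_\theta(s)=\E_{x\sim D_{\theta,s}}\max_aQ^*_{\theta,s}(x,a),
\]
and $V_\theta(\pi)$ is the expected total reward of a policy $\pi$.

A \emph{path} is a sequence of actions starting at $s_1$. The \emph{width} $W$ of $T$ is the smallest number of paths that together visit every state. Thus $S\le W\le HS$.

Learning has two phases. In \emph{training}, the agent draws simulators independently from an unknown prior $\mu$ on $\Theta$ and runs episodes on them, seeing observations and rewards. It outputs a deployment rule. In \emph{deployment}, the rule runs episodes without rewards in an independent real world $\theta_R\sim\mu$ and returns a policy $\hat\pi$, which also sees no rewards. Define
\[
\Gap=\E\big[V^*_{\theta_R}(s_1)-V_{\theta_R}(\hat\pi)\big],
\]
where the expectation is over $\theta_R$ and the deployment phase. An algorithm is \emph{$(\epsilon,\delta)$-PAC with budgets $(n_{\rm real},B,n_{\rm sim})$} if, with probability at least $1-\delta$, training uses at most $B$ simulators and $n_{\rm sim}$ episodes, and outputs a rule with $\Gap\le\epsilon$ that uses at most $n_{\rm real}$ episodes.

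\subsection{Main Assumptions}

The following are Assumptions 2--5 of \citet{zds}, except that a predictor may also depend on the state. A \emph{predictor} $f(D,s,x,a)\in[0,1]$ takes a vector $D$ of densities, one for each state. Its greedy policy is $\pi^f_D(s,x)=\arg\max_af(D,s,x,a)$. An agent that knows $T$ can run this policy, since its own actions determine $s$.

\begin{assump}[Realizability]\label{a:real}
A known class $\cF$ of at most $F$ predictors contains $f^*$ such that $f^*(D_\theta,s,x,a)=Q^*_{\theta,s}(x,a)$ for all $\theta,s,x,a$ with $D_{\theta,s}(x)>0$.
\end{assump}

\citet{zds} assume in addition that $Q^*_{\theta,s}$ does not depend on $s$ (reactiveness), and their predictors ignore $s$. In that special case the policy we return is reactive too.

Data determine the hidden states only up to renaming, so evaluating a predictor requires a naming convention. \citet{zds} leave this implicit and fill in the vector $D$ by depth-first search. Accordingly, we number the states of each layer in the lexicographic order of their first paths. For arbitrary unknown names, close $\cF$ under renaming. This adds at most $HS\log S$ to $\log F$ and leaves our real-world bound unchanged.

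\begin{assump}[H\"older densities]\label{a:holder}
For known $\alpha,C_\alpha>0$, every $D_{\theta,s}$ lies in the class $\cP$ of densities $P$ that vanish outside $\cX$ and satisfy $|P^{(l)}(x)-P^{(l)}(x')|\le C_\alpha\|x-x'\|^{\alpha-|l|}$ for all $x,x'\in\R^d$ and all multi-indices $l$ of order $\lceil\alpha\rceil-1$.
\end{assump}

We impose smoothness on all of $\R^d$, which is how the bias bound of \citet{zds} uses it.

\begin{assump}[Lipschitz predictors]\label{a:lip}
For a known $C_L\ge1$, every $f\in\cF$ satisfies $|f(D,s,x,a)-f(D',s,x,a)|\le C_L\|D-D'\|_\infty$, where $\|D-D'\|_\infty=\sup_{s,x}|D_s(x)-D'_s(x)|$.
\end{assump}

\begin{assump}[Distinguishable states]\label{a:sep}
For a known $\zeta\in(0,1]$, $\|D_{\theta,s}-D_{\theta,s'}\|_\infty>\zeta$ for all $\theta$ and all $s\ne s'$.
\end{assump}

\section{Methodology}

A predictor can lose $\epsilon$ on average by being slightly wrong in most environments or badly wrong in rare ones. A few accurately measured simulators expose the first kind of error. The second kind requires many simulators, but rough measurements suffice. We therefore test predictors at a geometric sequence of resolutions.

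Two difficulties shape the test. First, a greedy policy is discontinuous in the density estimate, so its value under a rough estimate says little about its value under the accurate estimate used in deployment. We instead test a quantity that is stable in the densities. Second, making each test correct for all of $\cF$ would cost an extra factor $\log F$. We only make it reliable for a fixed pair of predictors, and take a single union bound after pooling all simulators.

\subsection{Density Estimation}

Put $\nu=2+d/\alpha$. The following rate is classical. Appendix~\ref{app:density} proves it with an estimate that is itself a density and a constant independent of the size of $\cX$.

\begin{proposition}\label{p:density}
For $\eta,\rho\in(0,1]$ there is an estimator $\hat P\in\cP$ that, given
$n(\eta,\rho)=\lceil C\eta^{-\nu}\log\frac{2}{\eta\rho}\rceil$
independent samples from any $P\in\cP$, satisfies $\|\hat P-P\|_\infty\le\eta$ with probability at least $1-\rho$.
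\end{proposition}

\subsection{Meta-Policy Learning}

\begin{algorithm}[ht]
\caption{Multilevel-Sim2Real$(\cF,\epsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_2(17/\epsilon)\rceil$, $u=2^{-J}$, $L=\lceil\log(4F/\delta)\rceil$, and $\Sigma(f,g)=0$ for all $f,g\in\cF$.
\STATE Run Learn-Dynamics on one simulator. Fix a smallest set of paths covering all states.
\FOR{$j=0,\dots,J-1$}
\FOR{each of $2^jL$ fresh simulators $\theta$}
\STATE $\Sigma\gets\Sigma+\text{Compare}(\theta,\phi_j,\rho_j)$, where $\phi_j=2^ju/48$ and $\rho_j=4^{-j}/2$.
\ENDFOR
\ENDFOR
\RETURN $\hat f=\arg\min_f\max_g\Sigma(f,g)$.
\end{algorithmic}
\end{algorithm}

\textbf{Multilevel-Sim2Real} (Algorithm~\ref{alg:main}) counts, for each pair $(f,g)$, the simulators on which $g$ refutes $f$. It returns the predictor whose largest count is smallest.

\textbf{Learn-Dynamics} proceeds layer by layer. Given the first path to each state of $\cS_h$, it appends each action and estimates the density at the resulting state from $n(\zeta/4,\delta/(2HSA))$ episodes. It then scans the extended paths in lexicographic order. A path whose estimate is within $\zeta/2$ of an earlier one is assigned the same state, and any other path defines the next new state. It aborts if a layer acquires more than $S$ states.

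Once $T$ is known we collect data in two forms. A \emph{snapshot} is a family of independent observations $x_s\sim D_{\theta,s}$, $s\in\cS$. It costs $W$ episodes and needs no rewards: run the covering paths and keep the first observation of each state. A \emph{sweep} is a snapshot together with, for each $(s,a)$, an observation and reward $(x_{s,a},r_{s,a})$ from a separate episode that goes to $s$ and plays $a$. It costs at most $2HSA$ episodes. The routine \textbf{Densities}$(\theta,\eta,\rho)$ applies Proposition~\ref{p:density} at every state, using $n(\eta,\rho/(HS))$ snapshots. Its output satisfies $\|\hat D-D_\theta\|_\infty\le\eta$ with probability at least $1-\rho$.

A policy $\pi:\cS\times\cX\to\cA$ can be \emph{replayed} on a snapshot by setting $a_h=\pi(s_h,x_{s_h})$ and $s_{h+1}=T(s_h,a_h)$. The states, observations and actions have the same law as in an episode of $\pi$. On a sweep, the replay gives the return estimate
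\begin{equation}\label{eq:Y}
Y(\pi)=\sum_{h=1}^HY_{s_h},\qquad Y_s=\sum_{a\in\cA}\ind[\pi(s,x_{s,a})=a]\,r_{s,a}.
\end{equation}

\begin{algorithm}[ht]
\caption{Compare$(\theta,\phi,\rho)$. Each line that samples uses fresh data, shared by all $f,g\in\cF$.}\label{alg:compare}
\begin{algorithmic}[1]
\STATE Set $\gamma=\phi/H$, $m=\lceil8\gamma^{-2}\log(20HS/\rho)\rceil$ and $\hat D=\text{Densities}(\theta,\gamma/C_L,\rho/5)$.
\STATE Take $m$ snapshots. Let $\hat V^f(s)$ be the average of $\max_af(\hat D,s,x_s,a)$, and put
\[\hat r^f(s,x,a)=f(\hat D,s,x,a)-\hat V^f(T(s,a)).\]
\STATE Take $m$ snapshots. From layer $H$ down to layer $1$, put
\[Q_{fg}(s,x,a)=(\hat r^f-\hat r^g)(s,x,a)+U_{fg}(T(s,a)),\]
let $U_{fg}(s)$ be the average of $\max_aQ_{fg}(s,x_s,a)$, and let $\pi_{fg}(s,x)=\arg\max_aQ_{fg}(s,x,a)$.
\STATE Take $m$ snapshots. Let $\mathrm{Pred}_f(\pi)$ be the average of $\sum_h\hat r^f(s_h,x_{s_h},a_h)$ over the replays of $\pi$.
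\STATE Take $\lceil8\log(10/\rho)\rceil$ batches of $\lceil16/\phi^2\rceil$ sweeps. Let $\mathrm{Obs}(\pi)$ be a median of the batch averages of $Y(\pi)$.
\RETURN the array $Z(f,g)=\ind\big[\,|\mathrm{Pred}_f(\pi)-\mathrm{Obs}(\pi)|>5\phi\text{ for some }\pi\in\{\pi_{fg},\pi_{gf}\}\big]$.
\end{algorithmic}
\end{algorithm}

\textbf{Compare} (Algorithm~\ref{alg:compare}) estimates the reward function for which $f$ would be the optimal $Q$-function. It finds the two policies on which the rewards implied by $f$ and $g$ differ most, one in each direction. If $f$ mispredicts the value of either policy, then $g$ refutes $f$.

\subsection{Deployment in Real World}

\textbf{Deploy} computes $\hat D_R=\text{Densities}(\theta_R,u/(2HC_L),u)$ and returns $\pi^{\hat f}_{\hat D_R}$. It takes only snapshots, so it uses no rewards.

\section{Result}

Define
\[
\Lambda=\log\frac{2HSC_L}{\epsilon},\qquad N=W\Big(\frac{HC_L}{\epsilon}\Big)^{2+d/\alpha}\Lambda .
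\]

\begin{theorem}[Main Theorem]\label{t:main}
Under Assumptions \ref{a:real}--\ref{a:sep}, for all $\epsilon,\delta\in(0,1)$, Multilevel-Sim2Real with Deploy is $(\epsilon,\delta)$-PAC with budgets
\begin{gather*}
n_{\rm real}\le CN,\qquad B\le\frac{34}{\epsilon}\Big\lceil\log\frac{4F}{\delta}\Big\rceil,\\
n_{\rm sim}\le C\Big(N+\frac{HSA}{\epsilon^2}\Big)\log\frac{4F}{\delta}+C\,\frac{HSA}{\zeta^{2+d/\alpha}}\log\frac{2HSA}{\zeta\delta}.
\end{gather*}
If $T$ is known, Assumption~\ref{a:sep} and the last term can be dropped.
\end{theorem}

\begin{proof}[Proof Sketch]
\textbf{(1)} The loss of the plug-in policy is controlled by $\cE_\theta(f)$, the largest error that the rewards implied by $f$ make about the value of a policy.
\textbf{(2)} Compare rarely lets a given $g$ refute $f^*$, and usually lets $f^*$ refute $f$ when $\cE_\theta(f)>24\phi$.
\textbf{(3)} Summed over levels, the expected count $\E\Sigma(f,f^*)$ dominates a dyadic approximation of the mean loss of $f$. A Chernoff bound separates $f^*$ from all bad predictors.
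\textbf{(4)} From one level to the next, the number of simulators doubles and the cost of each falls by a factor of about four or more. Both totals are geometric sums. Details are in Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Lower Bounds]\label{t:lower}
Fix any transition function $T$ with $A\ge2$, any $C_L\ge1$, $\delta\le1/8$, and $\epsilon,\zeta\le c$. Suppose an algorithm, which may know $T$, is $(\epsilon,\delta)$-PAC with budgets $(n_{\rm real},B,n_{\rm sim})$ on every reactive instance with dynamics $T$ and a bounded observation space that satisfies Assumptions \ref{a:real}--\ref{a:sep}. Then
\begin{enumerate}
\item[(a)] $n_{\rm real}\ge cN$, even if $F=1$;
\item[(b)] $B\ge c\log(F/\delta)/\epsilon$, if $F\ge2$;
\item[(c)] $n_{\rm sim}\ge cN\log(F/\delta)$, if $F\ge4$ and $\epsilon\le\epsilon_0$, where $\epsilon_0\in(0,c]$ depends only on $d,\alpha,C_\alpha,F,\delta$.
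\end{enumerate}
Each bound holds however large the other two budgets are.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides the optimal action in parities of many small bumps. The bumps are placed at $W$ states, no two of which lie on one path.

\begin{corollary}\label{c:minimax}
Let $A\ge2$, $F\ge4$, $\delta\le1/8$, $\zeta\le c$ and $\epsilon\le\min\{\epsilon_0,\zeta/A,A^{-\alpha/d}\}$. For every $T$, the minimax budgets are
\[
n_{\rm real}=\Theta(N),\qquad B=\Theta\big(\log(F/\delta)/\epsilon\big),\qquad n_{\rm sim}=\Theta\big(N\log(F/\delta)\big),
\]
with constants depending only on $d,\alpha,C_\alpha$. Our algorithm attains them simultaneously.
\end{corollary}

\begin{proof}
We have $S\le W$, $A\epsilon^{-2}\le\epsilon^{-\nu}$, $A\zeta^{-\nu}\le\epsilon^{-\nu}$ and $\log\frac{2HSA}{\zeta\delta}\le\Lambda+\log\frac1\delta$. So Theorem~\ref{t:main} gives $n_{\rm sim}\le CN\log(F/\delta)$, and all three bounds match Theorem~\ref{t:lower}.
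\end{proof}

The table compares the upper bounds, suppressing $C_L$ and logarithms other than $\log F$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
&\citet{zds}&Theorem~\ref{t:main}\\
\midrule
Real-world episodes&$[HSA]\,(H^2\sqrt A/\epsilon)^{\nu}$&$W(H/\epsilon)^\nu$\\[2pt]
Simulators&$H^4A\,\epsilon^{-2}\log F$&$\epsilon^{-1}\log F$\\[2pt]
Simulator episodes&$[HSA]\,(H^2\sqrt A/\epsilon)^{\nu+2}\log F$&$W(H/\epsilon)^\nu\log F$\\
&$\quad+\,H^{11}S^2A^3\epsilon^{-5}\log^2F$&$\quad+\,HSA(\epsilon^{-2}\log F+\zeta^{-\nu})$\\
\bottomrule
\end{tabular}
\end{center}

The bracketed factors occur in the episode counts of their corollary on DFS-Distribution and Deploy (their Appendix B), but not in their main theorem. No algorithm achieves the real-world bound as stated there. On the complete binary tree, with $d,\alpha,C_\alpha,C_L,\zeta,\epsilon,\delta$ fixed, that bound is polynomial in $H$, whereas Theorem~\ref{t:lower}(a) requires at least $c\,2^{H}$ episodes. The radius of $\cX$ grows with the number of states in our instances, but it does not enter the constants of either paper. Relative to the count that their algorithm actually uses, we save a factor of at least $A(H\sqrt A)^{\nu}$. Their bound shows no $\zeta$ because they require $\epsilon\le250H^2\sqrt AC_L\zeta$. Under that condition our $\zeta$ term is at most of the order of their density estimation budget for one simulator.

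One may prefer to place the real-world sampling noise inside the $1-\delta$ event instead of inside $\Gap$. Running Deploy with failure probability $u\delta$ and applying Markov's inequality gives that guarantee with confidence $1-2\delta$, with $\Lambda+\log(1/\delta)$ in place of $\Lambda$ in $n_{\rm real}$. Part (a) also survives this change. Its proof gives an expected gap of at least $2\epsilon$ on an instance whose gap never exceeds $5\epsilon$, and $\epsilon+5\epsilon\delta<2\epsilon$.

\section{Conclusion \& Future Work}

For small $\epsilon$, the three costs of Sim-to-Real learning without feedback are now known up to constants, and there is no trade-off among them. Deployment costs as much as estimating all observation densities to accuracy $\epsilon/(HC_L)$. The whole of training costs only $\log(F/\delta)$ times more.

We have not shown that the terms $HSA/\epsilon^2$ and $HSA\zeta^{-\nu}$ are optimal outside the range of Corollary~\ref{c:minimax}, where they may dominate. Our algorithm enumerates pairs of predictors, and an oracle-efficient version would be useful. Stochastic hidden dynamics remain open in this model.

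\appendix

\section{Proof of Proposition \ref{p:density}}\label{app:density}

Let $\varphi_1,\dots,\varphi_p$ be an orthonormal basis in $L_2([0,1]^d)$ of the polynomials of degree at most $\lceil\alpha\rceil-1$, and let $\Phi=\max_i\|\varphi_i\|_\infty\ge1$. Tile $\R^d$ by half-open cubes $Q$ of side $b$. Let $\varphi_{Q,i}$ be $\varphi_i$ composed with the affine map from $Q$ to the unit cube, and zero outside $Q$. Put
\[
P_b=b^{-d}\sum_{Q,i}\E_P[\varphi_{Q,i}]\,\varphi_{Q,i}.
\]
On each cube this projection fixes the polynomials above and has sup-norm operator norm at most $p\Phi^2$. Taylor's theorem therefore gives $\|P_b-P\|_\infty\le C_1b^\alpha$ for a constant $C_1\ge1$. Taking $b=1$ shows that $\|P\|_\infty\le C_2:=C_1+p\Phi^2$.

Now set $b=(\eta/(6C_1))^{1/\alpha}$ and $t=\eta b^d/(30p\Phi^2)$. Let $\tilde P$ be $P_b$ with empirical means in place of expectations. Call a cube \emph{heavy} if its mass exceeds $t$. There are at most $1/t$ heavy cubes. Pack the other cubes that meet $\cX$ greedily into at most $1+1/t$ groups, each of mass at most $2t$.

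Consider the functions $\varphi_{Q,i}/\Phi$ for heavy $Q$, and the indicators of the groups. There are at most $(p+2)/t$ of them. Each is bounded by $1$ and has second moment at most $C_2b^d$. By Bernstein's inequality, all their empirical means are within $t$ of their expectations, except with probability
\[
\frac{2(p+2)}{t}\exp\Big(-\frac{nt^2}{4C_2b^d}\Big).
\]
Since $t=c\eta^{1+d/\alpha}$ and $t^2/b^d=c\eta^\nu$, this is at most $\rho$ for $n=n(\eta,\rho)$.

On this event, the empirical mean of $\varphi_{Q,i}$ has error at most $\Phi t$ if $Q$ is heavy. Any other cube has true mass at most $t$ and empirical mass at most $3t$, so the error is at most $4\Phi t$. Thus $\|\tilde P-P_b\|_\infty\le4p\Phi^2tb^{-d}\le\eta/6$, and $\|\tilde P-P\|_\infty\le\eta/3$.

The members of $\cP$ are continuous and supported in one bounded set, so $\cP$ has a dense sequence for the sup norm. Let $\hat P$ be its first member within $\eta/2$ of $\tilde P$, or its first member if there is none. On the event above such a member exists, and $\|\hat P-P\|_\infty\le\eta$. \qed

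\section{Proof of Theorem \ref{t:main}}\label{app:main}

In Appendices \ref{app:main}--\ref{app:compare}, a policy is a map $\pi:\cS\times\cX\to\cA$. Every environment has an optimal policy of this form. For a bounded function $\varrho$ write $V_\theta(\pi;\varrho)=\E^\pi_\theta\sum_h\varrho(s_h,x_h,a_h)$. Define
\begin{align*}
V^f_\theta(s)&=\E_{x\sim D_{\theta,s}}\max_af(D_\theta,s,x,a),\\
r^f_\theta(s,x,a)&=f(D_\theta,s,x,a)-V^f_\theta(T(s,a)),\\
\cE_\theta(f)&=\sup_\pi\big|V_\theta(\pi;r^f_\theta)-V_\theta(\pi)\big|.
\end{align*}
Assumption~\ref{a:real} gives $V^{f^*}_\theta=V^*_\theta\le1$, and $r^{f^*}_\theta=r_\theta$ wherever $D_{\theta,s}(x)>0$. We use three results, proved in the next two appendices.

\begin{lemma}[Learn-Dynamics]\label{l:dyn}
With probability at least $1-\delta/2$, Learn-Dynamics returns $T$. It uses at most $HSA\cdot n(\zeta/4,\delta/(2HSA))$ episodes.
\end{lemma}

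\begin{lemma}[Plug-in Policy]\label{l:plug}
For all $\theta$, all $f\in\cF$ and every vector of densities $\hat D$,
\[
V^*_\theta(s_1)-V_\theta(\pi^f_{\hat D})\le2\cE_\theta(f)+2HC_L\|\hat D-D_\theta\|_\infty .
\]
\end{lemma}

\begin{theorem}[Compare]\label{t:compare}
Suppose $T$ is known. Fix $\theta$, $f\in\cF$ and $\phi,\rho\in(0,1]$. The output of Compare$(\theta,\phi,\rho)$ satisfies:
\begin{enumerate}
\item $\Prb(Z(f^*,f)=1)\le\rho$;
\item if $\cE_\theta(f)>24\phi$, then $\Prb(Z(f,f^*)=1)\ge1-\rho$.
\end{enumerate}
The number of episodes is at most
\[
CW\Big(\frac{HC_L}{\phi}\Big)^\nu\log\frac{2HSC_L}{\phi\rho}+C\,\frac{HSA}{\phi^2}\log\frac2\rho .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Condition on the success of Learn-Dynamics, which is independent of all later simulators. Let $\ell_\theta(f)=\min\{1,2\cE_\theta(f)\}$ and $\ell(f)=\E_{\theta\sim\mu}\ell_\theta(f)$. Note that $\epsilon/34<u\le\epsilon/17$.

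\emph{Expected counts.} By Theorem~\ref{t:compare}(1), for every $g$,
\[
\E\Sigma(f^*,g)\le\sum_j2^jL\rho_j\le L .
\]
Every $z\in[0,1]$ satisfies $z\le u+\sum_{j=0}^{J-1}2^ju\,\ind[z>2^ju]$, because the right side equals $2^{i+1}u$ when $2^iu<z\le2^{i+1}u$. Moreover, $\ell_\theta(f)>2^ju$ implies $\cE_\theta(f)>24\phi_j$. Since $\rho_j\le1/2$, Theorem~\ref{t:compare}(2) gives
\[
\E\Sigma(f,f^*)\ge\frac12\sum_{j=0}^{J-1}2^jL\,\mu\{\theta:\ell_\theta(f)>2^ju\}\ge\frac{L}{2u}\big(\ell(f)-u\big).
\]
This exceeds $7L$ if $\ell(f)>15u$.

\emph{Selection.} Each count $\Sigma$ is a sum of independent Bernoulli variables, one per simulator. Hence $\E e^{t\Sigma}\le\exp((e^t-1)\E\Sigma)$ for $t=\pm1$. If $\E\Sigma\le L$, then $\Prb(\Sigma\ge3L)\le e^{(e-4)L}\le e^{-L}$. If $\E\Sigma\ge7L$, then $\Prb(\Sigma\le3L)\le e^{(7/e-4)L}\le e^{-L}$. So, except with probability $2Fe^{-L}\le\delta/2$, we have $\max_g\Sigma(f^*,g)<3L$, while $\Sigma(f,f^*)>3L$ for every $f$ with $\ell(f)>15u$. On this event $\ell(\hat f)\le15u$.

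\emph{Deployment.} Given $\theta_R$, we have $2HC_L\|\hat D_R-D_{\theta_R}\|_\infty\le u$ with probability at least $1-u$. The loss of a policy never exceeds $1$, so on this event Lemma~\ref{l:plug} bounds it by $\ell_{\theta_R}(\hat f)+u$. Therefore $\Gap\le\ell(\hat f)+2u\le17u\le\epsilon$.

\emph{Budgets.} Deploy runs $W\,n(u/(2HC_L),u/(HS))\le CN$ episodes. The number of simulators is $1+(2^J-1)L\le34L/\epsilon$. Since $1/(\phi_j\rho_j)\le96/u^2$, the calls to Compare use at most
\[
C\sum_{j\ge0}2^jL\Big(2^{-j\nu}N+4^{-j}(j+1)\frac{HSA}{\epsilon^2}\Big)\le CL\Big(N+\frac{HSA}{\epsilon^2}\Big)
\]
episodes. Lemma~\ref{l:dyn} contributes the last term of the theorem, and is the only place where Assumption~\ref{a:sep} is used.
\end{proof}

\section{Proof of Lemma \ref{l:dyn} \& Lemma \ref{l:plug}}

\begin{proof}[Proof of Lemma \ref{l:dyn}]
At most $HSA$ densities are estimated, each from fresh episodes. With probability at least $1-\delta/2$, all estimates have error at most $\zeta/4$. Two estimates of one state are then within $\zeta/2$, and estimates of different states are more than $\zeta/2$ apart. The lexicographically first path to a state of layer $h+1$ extends the first path to some state of layer $h$. By induction on $h$, the procedure recovers all first paths, the numbering of the states, and $T$.
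\end{proof}

\begin{proof}[Proof of Lemma \ref{l:plug}]
Given the past, $x_h$ has density $D_{\theta,s_h}$. So for any policy $\pi$,
\[
V_\theta(\pi;r^f_\theta)=V^f_\theta(s_1)-\E^\pi_\theta\sum_{h=1}^H\Big[\max_af(D_\theta,s_h,x_h,a)-f(D_\theta,s_h,x_h,a_h)\Big].
\]
Each bracket is nonnegative. For $\pi=\pi^f_{\hat D}$ it is at most $2C_L\|\hat D-D_\theta\|_\infty$, by Assumption~\ref{a:lip}. Hence, for an optimal policy $\pi^*$,
\[
V_\theta(\pi^*;r^f_\theta)-V_\theta(\pi^f_{\hat D};r^f_\theta)\le2HC_L\|\hat D-D_\theta\|_\infty .
\]
Replacing $r^f_\theta$ by $r_\theta$ changes each term on the left by at most $\cE_\theta(f)$.
\end{proof}

\section{Proof of Theorem \ref{t:compare}}\label{app:compare}

We drop the subscript $\theta$. The first step is to show that the variance of \eqref{eq:Y} does not grow with $H$ or $A$.

\begin{lemma}\label{l:Y}
For any fixed policy, $\E Y(\pi)=V(\pi)$ and $\E Y(\pi)^2\le4$.
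\end{lemma}

\begin{proof}
The variable $Y_s$ is a sum of independent $[0,1]$-valued variables, and its mean is $\bar r_s=\E_{x\sim D_s}r(s,x,\pi(s,x))\le1$. Thus $\E Y_s^2\le\bar r_s+\bar r_s^2\le2\bar r_s$. The replay is independent of $(Y_s)_s$, so $\E Y(\pi)=\E\sum_h\bar r_{s_h}=V(\pi)$. Given the data in layers $1,\dots,h$, the mean of $\sum_{h'>h}Y_{s_{h'}}$ is the value of $\pi$ from $s_{h+1}$, which is at most $1$. Therefore
\[
\E Y(\pi)^2\le\sum_h\E Y_{s_h}^2+2\sum_h\E Y_{s_h}\le4V(\pi)\le4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:compare}]
Fix a pair $(f,g)$ and let $\Pi=\{\pi_{fg},\pi_{gf}\}$. For each of Lines 1--5 we give an event that fails with probability at most $\rho/5$, conditionally on the earlier lines.

\emph{Line 1.} We have $C_L\|\hat D-D\|_\infty\le\gamma$.

\emph{Line 2.} By Hoeffding's inequality, all averages $\hat V^f(s)$ and $\hat V^g(s)$ are within $\gamma$ of their conditional means, except with probability $4HSe^{-2m\gamma^2}\le\rho/5$. With Line 1 this gives $|\hat V^f-V^f|\le2\gamma$ and $|\hat r^f-r^f|\le3\gamma$, and likewise for $g$. So for every $\pi$,
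\begin{equation}\label{eq:rew}
|V(\pi;\hat r^f)-V(\pi;r^f)|\le3\phi,\qquad|V(\pi;\hat r^g)-V(\pi;r^g)|\le3\phi .
\end{equation}

\emph{Line 3.} Put $\varrho=\hat r^f-\hat r^g$, which takes values in $[-2,2]$. Fix $s$, and condition also on the observations of this line in later layers. Then $U_{fg}(s)$ is an average of $m$ independent copies of $\max_aQ_{fg}(s,x,a)$ with $x\sim D_s$. This variable lies within $2$ of the constant $\max_aU_{fg}(T(s,a))$. Hence, except with probability $4HSe^{-m\gamma^2/8}\le\rho/5$,
\[
\big|U_{fg}(s)-\E_{x\sim D_s}\max_aQ_{fg}(s,x,a)\big|\le\gamma\quad\text{for all }s,
\]
and the same holds for $(g,f)$. By backward induction, the $\varrho$-value from $s\in\cS_h$ is at most $U_{fg}(s)+(H-h+1)\gamma$ for every policy, and at least $U_{fg}(s)-(H-h+1)\gamma$ for $\pi_{fg}$. The same argument applies to $-\varrho$ and $\pi_{gf}$. Thus
\begin{equation}\label{eq:dp}
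V(\pi_{fg};\varrho)\ge\sup_\pi V(\pi;\varrho)-2\phi,\qquad V(\pi_{gf};\varrho)\le\inf_\pi V(\pi;\varrho)+2\phi .
\end{equation}

\emph{Line 4.} The replayed sums lie in $[-H,H]$. So $|\mathrm{Pred}_f(\pi)-V(\pi;\hat r^f)|\le\phi$ for both $\pi\in\Pi$, except with probability $4e^{-m\gamma^2/2}\le\rho/5$.

\emph{Line 5.} By Lemma~\ref{l:Y} and Chebyshev's inequality, a batch average misses $V(\pi)$ by more than $\phi$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the batches do so with probability at most $\rho/10$. So $|\mathrm{Obs}(\pi)-V(\pi)|\le\phi$ for both $\pi\in\Pi$, except with probability $\rho/5$.

Assume all five events, and let $\Gamma(\pi)=V(\pi;r^f)-V(\pi)$. By \eqref{eq:rew} and Lines 4 and 5,
\begin{equation}\label{eq:stat}
|\mathrm{Pred}_f(\pi)-\mathrm{Obs}(\pi)-\Gamma(\pi)|\le5\phi\qquad(\pi\in\Pi).
\end{equation}
If the first member of the pair is $f^*$, then $\Gamma=0$ and so $Z=0$. This proves the first claim.

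If $g=f^*$, then \eqref{eq:rew} gives $|V(\pi;\varrho)-\Gamma(\pi)|\le6\phi$ for all $\pi$. By \eqref{eq:dp}, $\Gamma(\pi_{fg})\ge\sup\Gamma-14\phi$ and $\Gamma(\pi_{gf})\le\inf\Gamma+14\phi$. If $\cE(f)=\sup|\Gamma|>24\phi$, some $\pi\in\Pi$ has $|\Gamma(\pi)|>10\phi$, and \eqref{eq:stat} gives $Z=1$. This proves the second claim.

Finally, Compare takes $n(\gamma/C_L,\rho/(5HS))+3m$ snapshots and at most $C\phi^{-2}\log(2/\rho)$ sweeps. The episode bound follows because $\gamma^{-2}\le(C_L/\gamma)^\nu$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

\subsection{A Family of Instances}

Fix a smooth, compactly supported density $p_0$ that has H\"older constant at most $C_\alpha/2$ and equals a constant $c_0\in(0,1]$ on $[0,1]^d$. To get one, take a smooth compactly supported density that is constant and positive near the origin, and dilate it enough. We build all densities from translates of $p_0$, giving different states disjoint supports. The set $\cX_h$ is the union of the supports used in layer $h$. Each density below takes the value $c_0$ somewhere, so Assumption~\ref{a:sep} holds whenever $\zeta\le c_0/2$. Name two of the actions $+1$ and $-1$.

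\begin{lemma}\label{l:inst}
Let $\Theta$ be finite and $G\in(0,1]$. Suppose $\|D_\theta-D_{\theta'}\|_\infty\ge G/(HC_L)$ for all $\theta\ne\theta'$. For any $y:\Theta\to\{\pm1\}$, let the reward be deterministic and equal to $(G/H)\ind[a=y(\theta)]$. Then $V^*_\theta(s_1)=G$, the instance is reactive, and its optimal $Q$-function is realized by a $C_L$-Lipschitz predictor $f_y$ that ignores $s$.
\end{lemma}

\begin{proof}
For $s\in\cS_h$ we have $Q^*_{\theta,s}(x,a)=(G/H)(H-h+\ind[a=y(\theta)])$. For $x\in\cX_h$ define
\[
f_y(D,x,a)=\frac{(H-h)G}{H}+\max\Big\{0,\ \frac GH-C_L\min_{\theta:\,y(\theta)=a}\|D-D_\theta\|_\infty\Big\},
\]
where an empty minimum is $+\infty$. This function lies in $[0,G]$, is $C_L$-Lipschitz, and equals $Q^*$ at each $D_\theta$.
\end{proof}

In parts (b) and (c), each environment has a \emph{type} $t(\theta)\in\{0,\dots,K\}$ and a sign $z(\theta)$. For some $w\in(0,1]$, each of the types $1,\dots,K$ has prior mass $w/K$. For $\sigma\in\{\pm1\}^K$, with $\sigma_0=1$, put $y_\sigma(\theta)=\sigma_{t(\theta)}z(\theta)$. The class is $\cF=\{f_{y_\sigma}:\sigma\in\{\pm1\}^K\}$, and the true $\sigma$ is drawn uniformly. A PAC algorithm must fail with probability at most $\delta$ on average over $\sigma$. We may assume that it never exceeds its budgets, since truncating it does not affect its success event.

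\begin{lemma}\label{l:unseen}
Fix a deployment rule, a set $I\subseteq\{1,\dots,K\}$ with $|I|\ge K/2$, and the coordinates of $\sigma$ outside $I$. If the coordinates in $I$ are independent and uniform, then $\Gap\ge wG/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\sigma'$ be $\sigma$ with all coordinates in $I$ flipped. The real world shows no rewards, so given $\theta_R$ the actions have the same law under $\sigma$ and $\sigma'$. If $t(\theta_R)\in I$, the two values of the deployed policy sum to at most $G$. Hence $\Gap(\sigma)+\Gap(\sigma')\ge wG/2$, and one member of each pair has gap at least $wG/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}(b)]
Let $K=\lfloor\log_2F\rfloor$, $\Theta=\{0,\dots,K\}$, $t(\theta)=\theta$ and $z=1$. At $s_1$, the $K+1$ environments use disjoint translates of $p_0$. At every other state they agree. Lemma~\ref{l:inst} applies with $G=c_0$. Take $w=5\epsilon/c_0\le1/2$, so that $wG/4>\epsilon$.

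Let $I$ be the set of nonzero types absent from the $B$ simulators. Given the types of the simulators and the training transcript, $\sigma$ is uniform on $I$, independently of its other coordinates. By Lemma~\ref{l:unseen}, the algorithm fails with probability at least $\frac12\Prb(|I|\ge K/2)$. If $Bw\le K/4$, Markov's inequality makes this at least $1/4>\delta$. If $Bw\le\frac12\log_2\frac1{4\delta}$, it is at least $\frac12(1-w)^B\ge\frac124^{-wB}\ge2\delta$. So $Bw>\max\{K/4,\frac12\log_2\frac1{4\delta}\}\ge c\log(F/\delta)$.
\end{proof}

\subsection{Hidden Parities}

Order the states by reachability. Every chain is contained in a path, so $W$ is the least number of chains covering $\cS$. By the theorem of \citet{dilworth}, in a finite partial order this number equals the size of a largest antichain. Fix an antichain of $W$ states, called \emph{probes}. An episode visits at most one probe.

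Fix a smooth $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $\|\psi\|_\infty=1$. For a small constant $c_1$, set
\[
G=5\epsilon,\qquad\eta=\frac{G}{2HC_L},\qquad k=\lfloor c_1\eta^{-1/\alpha}\rfloor,\qquad M=Wk^d,\qquad n_0=\Big\lfloor\frac{c_0M\log M}{64\eta^2}\Big\rfloor .
\]
For $\epsilon\le c$ we have $\eta\le c_0/2$ and $k\ge\max\{c_1\eta^{-1/\alpha}/2,\ \eta^{-1/(2\alpha)}\}$. Since $W\ge S$, it follows that $\log M\ge c\Lambda$, and that
\begin{equation}\label{eq:n0}
n_0\ge cN,\qquad M\ge c\,\epsilon^{-d/\alpha},\qquad n_0\le CM^{2+2\alpha/d}.
\end{equation}

Let $\mu$ be uniform on $\Theta=\{\pm1\}^M$. The coordinates are indexed by \emph{cells} $i=(s,j)$, where $s$ is a probe and $j\in\{0,\dots,k-1\}^d$. Before translation, the density at probe $s$ is
\[
p_0(x)+\eta\sum_j\theta_{s,j}\,\psi(kx-j).
\]
Other states keep $p_0$. The bumps have disjoint supports, so their sum has H\"older constant at most $C\eta k^\alpha\le C_\alpha/2$ when $c_1$ is small. Thus Assumption~\ref{a:holder} holds. Distinct environments are at distance $2\eta=G/(HC_L)$, so Lemma~\ref{l:inst} applies. Cell $i$ corresponds to a cube of volume $k^{-d}$ on which the density is $c_0(1+\theta_i\psi_i)$, where $\int\psi_i=0$ and $|\psi_i|\le\eta/c_0\le1/2$.

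For an integer $q\ge0$, let $m_q=\lfloor k^d/(q+1)\rfloor$. Choose $q+1$ disjoint \emph{blocks}, each containing $m_q$ cells of every probe. Let $\chi(\theta)\in\{\pm1\}^{q+1}$ list the products of $\theta_i$ over the blocks. It is uniformly distributed.

\begin{lemma}\label{l:parity}
Suppose $m_q\ge k^{d/2}$. Fix an adaptive randomized strategy that runs at most $n_0$ episodes without rewards in one environment. Let $P$ be the law of its transcript, including its random seed, when $\theta\sim\mu$. Let $P_v$ be this law given $\chi(\theta)=v$. Then for every $v$,
\[
\mathrm{TV}(P_v,P)\le\tau:=4^q\exp(-M^{3/8}/8).
\]
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the sum of $\log\frac{1+\psi_i(x)}{1-\psi_i(x)}$ over all observations $x$ in cell $i$. As a function of $\theta$, the likelihood is proportional to $\prod_ie^{\theta_i\lambda_i/2}$. Given the transcript, the $\theta_i$ are therefore independent with means $\tanh(\lambda_i/2)$. Let $\beta_l$ be the product of these means over block $l$. Bayes' rule gives $dP_v/dP=\prod_l(1+v_l\beta_l)$, so
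\begin{equation}\label{eq:tv}
\mathrm{TV}(P_v,P)\le2^{q-1}\sum_l\E_P|\beta_l| .
\end{equation}

Fix a block and write $M'=Wm_q\ge\sqrt M$ for its size. Sums over $i$ now run over this block. Fix $\theta$ and signs $\xi_i$. For $|t|\le1/2$,
\[
\Big(\frac{1+\xi_it}{1-\xi_it}-1\Big)(1+\theta_it)=2\xi_it+\frac{2\xi_i(\theta_i+\xi_i)t^2}{1-\xi_it}\le2\xi_it+8t^2 .
\]
Apply this with $t=\psi_i(x)$ and integrate over the $m_q$ cells of the block at one probe. The linear term vanishes. So each visit to a probe multiplies $\exp(\sum_i\xi_i\lambda_i)$ by a factor with conditional mean at most $e^\kappa$, where $\kappa=8\eta^2m_q/(c_0k^d)$. Other observations leave it unchanged. There are at most $n_0$ visits to probes, so the resulting supermartingale gives
\[
\E\exp\Big(\sum_i\xi_i\lambda_i\Big)\le e^{n_0\kappa}\le\exp\big(\tfrac18M'\log M\big).
\]
Sum over the $2^{M'}$ choices of $\xi$ and average over $\theta$. This bounds $\E_P\exp(\sum_i|\lambda_i|)$ by $2^{M'}\exp(\frac18M'\log M)$. By Markov's inequality, except with probability $e^{-M'}$,
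\[
\frac1{M'}\sum_i|\lambda_i|\le2+\tfrac18\log M .
\]
For $t\ge0$ we have $\tanh(t/2)\le1-e^{-t}\le\exp(-e^{-t})$. On the event above, Jensen's inequality therefore gives
\[
|\beta_l|\le\exp\Big(-\sum_ie^{-|\lambda_i|}\Big)\le\exp\big(-M'e^{-2}M^{-1/8}\big)\le\exp(-M^{3/8}/8).
\]
Hence $\E_P|\beta_l|\le2\exp(-M^{3/8}/8)$. Insert this in \eqref{eq:tv} and use $q+1\le2^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}(a)]
Take $q=0$, $y=\chi$ and $\cF=\{f_y\}$. By \eqref{eq:n0}, $\tau\le1/10$ for $\epsilon\le c$. Consider any deployment rule that uses fewer than $n_0$ episodes. Run it, and then run its policy for one more episode. Let $X_v$ be the fraction of steps in this last episode with action $v\in\{\pm1\}$. Since $X_{+1}+X_{-1}\le1$, Lemma~\ref{l:parity} bounds the expected value of the policy by
\[
\frac G2\sum_v\E_{P_v}X_v\le\frac G2\sum_v(\E_PX_v+\tau)\le G\Big(\frac12+\tau\Big)\le3\epsilon .
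\]
So every such rule has $\Gap\ge2\epsilon$, and $n_{\rm real}\ge n_0\ge cN$.
\end{proof}

\subsection{Simulator Episodes}

Rewards reveal the optimal action of a simulator at once. In the next instance, that action says almost nothing about $\sigma$ until the simulator's parities are known. So only simulators that receive more than $n_0$ episodes are of use.

\begin{proof}[Proof of Theorem \ref{t:lower}(c)]
Let $K=2^q$ be the largest power of two not exceeding $\log_2F$, so that $K\ge2$. Write $\chi(\theta)=(t(\theta),z(\theta))$, reading the first $q$ parities as a type in $\{1,\dots,K\}$. Thus $w=1$ and $wG/4>\epsilon$. Put $b_0=\max\{K/2,\log_2\frac1{4\delta}\}$, and suppose that $n:=n_{\rm sim}\le n_0b_0$. By \eqref{eq:n0}, we can choose $\epsilon_0(d,\alpha,C_\alpha,F,\delta)$ so that $\epsilon\le\epsilon_0$ implies $m_q\ge k^{d/2}$ and $n\tau<\delta$. We show that the algorithm fails with probability greater than $\delta$. This proves $n_{\rm sim}>n_0b_0\ge cN\log(F/\delta)$.

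At most $n$ simulators are ever run. Number them in order of first use. Let $\chi_b=(t_b,z_b)$ be the parities of simulator $b$, and let $y_b=\sigma_{t_b}z_b$. Say that a simulator is \emph{opened} when its $(n_0+1)$-st episode is requested. At most $b_0$ simulators are opened.

\emph{A modified experiment.} Draw $\sigma$ and all $\chi_b$ as before, and compute all rewards from $y_b$. Generate the observations in the first $n_0$ episodes of simulator $b$ from an independent decoy $\tilde\theta_b\sim\mu$. If the simulator is opened, draw $\theta_b$ with probability proportional to
\begin{equation}\label{eq:post}
\ind[\chi(\theta)=\chi_b]\prod_{(s,x)}D_{\theta,s}(x),
\end{equation}
where the product is over its earlier observations, and use $\theta_b$ from then on. This is well defined because the sets $\{D_{\theta,s}>0\}$ do not depend on $\theta$.

We claim that the laws of the pair ($\sigma$, training transcript) in the two experiments differ by at most $n\tau$ in total variation. Condition on $\sigma$ and all $\chi_b$, and modify the simulators one at a time. When we modify simulator $b$, its rewards are a fixed function of the actions. So the algorithm and the other simulators together form one strategy as in Lemma~\ref{l:parity}, which we stop when $b$ is opened or training ends. Its transcript has law $P_{\chi_b}$ before the modification and $P$ after it. In the unmodified simulator, \eqref{eq:post} is the conditional law of $\theta_b$ at opening. The continuation is thus generated by the same Markov kernel in both cases. Each modification costs at most $\tau$, which proves the claim.

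\emph{Failure in the modified experiment.} Because the $z_b$ are uniform, the variables $\sigma$, $(t_b)_b$ and $(y_b)_b$ are independent and uniform. We may draw them first and set $z_b=\sigma_{t_b}y_b$. The experiment then consults $t_b$ and $\sigma_{t_b}$ only when simulator $b$ is opened. It follows that the types of the successively opened simulators are independent and uniform. Let $I$ be the set of types never opened. Given the transcript, the opened types and their signs, $\sigma$ is uniform on $I$.

If $b_0=K/2$, then $|I|\ge K/2$ always. Otherwise, all opened types lie in $\{1,\dots,K/2\}$ with probability at least $2^{-b_0}=4\delta$. In both cases $\Prb(|I|\ge K/2)\ge4\delta$. By Lemma~\ref{l:unseen}, $\Gap>\epsilon$ with probability at least $2\delta$. The gap is a function of $\sigma$ and the training transcript. So in the original experiment the algorithm fails with probability at least $2\delta-n\tau>\delta$.
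\end{proof}

\end{document}
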